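# Critical configurations on the circle with nonlinear interactions: when is the regular polygon the only local minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy $\frac12\sum_{j,l}\varphi(x_j^\top x_l)$ of $n$ points on the unit circle. With $\varphi(t)=e^{\beta t}/\beta$, it drives an idealized model of self-attention. Criscitiello, Rebjock, McRae and Boumal (2024) asked two questions about its critical points.

Is the regular $n$-gon the only one without coincident points? We show that it is if $n\ge C_0\sqrt\beta$ or $n\le c_0\sqrt\beta$, for absolute (non-explicit) constants $c_0,C_0$. In those ranges, the $n$-gon is also the only local minimum, and the repulsive dynamics reach it from almost every initialization. The range in between remains open. The same conclusions hold for all large $n$ if the interaction has positive Fourier coefficients whose successive ratios tend to zero, and for every $n$ if $\varphi(t)=-\log(1-t+\varepsilon)$ with $\varepsilon>0$.

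Must a critical point with $m$ clusters have at least $m-1$ positive Hessian eigenvalues? It need not. For $m=8,12,16,\ldots$ and suitable large $n$ and $\beta$, we construct critical points with at most $\frac34m-1$.

## 1 Introduction

Following up on open questions of Criscitiello et al. (2024), we study the critical points of

$$f(\theta_1,\ldots,\theta_n)=\frac12\sum_{j=1}^n\sum_{l=1}^nK(\theta_j-\theta_l),\qquad K(\theta)=\varphi(\cos\theta)=\sum_{k\in\mathbb Z}a_ke^{ik\theta},\tag{P}$$

where $\theta_1,\ldots,\theta_n$ are the angles of $n\ge2$ points on the circle. The main example is

$$\varphi_\beta(t)=\frac1\beta e^{\beta t},\qquad\beta>0.$$

In the model of transformers of Geshkovski et al. (2025), the points are tokens. They follow gradient ascent on $f$ if the value matrix is $I$ (attraction), and gradient descent if it is $-I$ (repulsion).

The top of this landscape is understood. All local maxima are synchronized: Criscitiello et al. (2024) proved this for $\beta\le1$, and Polyanskiy, Rigollet and Yao (2025) for all $\beta>0$. At the bottom, the regular $n$-gon is the global minimum (Cohn and Kumar, 2007). That does not tell us whether repulsion finds it.

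To describe the rest of the landscape, call the distinct positions of a configuration its *clusters*, and call the number of positive eigenvalues of the Hessian its *signature*. Based on experiments, and on the theory of Cohn (1960) for point charges, Criscitiello et al. (2024) asked:

- **Q1.** Is the regular $n$-gon the only critical configuration with $n$ distinct points?
- **Q2.** Is the signature of a critical configuration with $m$ clusters always at least $m-1$?

### Via splitting

For point charges, Q1 is settled by convexity of $K$ on $(0,2\pi)$. With $\varphi_\beta$, the kernel is concave at distances up to about $1/\sqrt\beta$. Thus, if $n\gg\sqrt\beta$, each point has many neighbors in the concave range.

The landscape is also extremely flat in that regime. Superpose two regular $n/2$-gons with any offset, including zero. All nonzero Fourier modes below $n/2$ vanish, so the energy distinguishes these configurations from the $n$-gon only through the exponentially small coefficients $a_k$ with $k\ge n/2$. A mean-field limit cannot tell them apart.

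We treat Q1 and local minima together. Whenever two points coincide, moving them in opposite directions is an eigenvector of the Hessian. Call a critical configuration **unsplittable** if none of these eigenvectors has a negative eigenvalue. Critical configurations with distinct points are unsplittable. So are critical configurations with positive semidefinite Hessian.

If $f$ is real-analytic, negative gradient flow converges to a configuration of the latter kind from almost every initialization. This follows from Łojasiewicz's theorem and the center-stable manifold theorem (Geshkovski et al., 2025, App. A). It therefore suffices to classify unsplittable configurations.

### Uniqueness, a counterexample and the remaining range

Our main result concerns exponential interactions.

**Theorem 1 (Exponential interactions).** *There exist absolute constants $0<c_0<C_0$ with the following property. Let $\varphi=\varphi_\beta$ and $n\ge2$, and assume*

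$$n\ge C_0\sqrt\beta\qquad\text{or}\qquad n\le c_0\sqrt\beta.$$

*Then every unsplittable configuration is a regular $n$-gon. In particular, up to rotation and relabeling:*

1. *the regular $n$-gon is the only critical configuration with distinct points;*
2. *it is the only local minimum of $f$, and the Hessian has a negative eigenvalue at every other critical point;*
3. *negative gradient flow converges to it from almost every initialization.*

For each $\beta$, this covers all but $O(\sqrt\beta)$ values of $n$. For $\beta\le4/C_0^2$, it covers every $n$. Softmax normalization only changes the Riemannian metric (Geshkovski et al., 2025), so item 3 applies to the normalized dynamics too.

Theorem 1 is not a complete answer to Q1: we do not settle $c_0\sqrt\beta<n<C_0\sqrt\beta$, and the constants come from compactness arguments. Nearly all the work goes into the dense regime $n\ge C_0\sqrt\beta$. For a fixed interaction, that proof needs only a condition on Fourier coefficients.

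**Theorem 2 (Rapidly decaying coefficients).** *Fix $\varphi$ such that $a_k>0$ for all $k\ge1$ and $a_{k+1}/a_k\to0$. Then the conclusions of Theorem 1 hold for all sufficiently large $n$.*

This includes periodized Gaussians and finite positive combinations of the $\varphi_\beta$. For the regularized logarithm, which Criscitiello et al. (2024) also consider, an exact identity removes all restrictions on $n$.

**Theorem 3 (Regularized logarithm).** *Let $\varphi(t)=-\log(1-t+\varepsilon)$. The conclusions of Theorem 1 hold for all $\varepsilon>0$ and all $n\ge2$.*

The answer to Q2 is negative, by a margin proportional to the number of clusters.

**Theorem 4 (Signatures).** *Let $m\ge8$ be a multiple of $4$. For every sufficiently large $\beta$, there exist $n$ and a critical configuration of (P) with $\varphi=\varphi_\beta$ which has $m$ clusters and signature at most $\frac34m-1$.*

In these examples $n$ is exponential in $\beta$, which may explain why experiments did not reveal them.

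## 2 Further related work

Global optimality of equally spaced points goes back to Ventevogel and Nijboer (1979) for Gaussians on the line. Cohn and Kumar (2007) prove it on the circle for all absolutely monotone $\varphi$, using Hermite interpolation and positive definiteness. We borrow their method for the second half of the proof of Theorem 3. Almog (2024) studies global minimizers for kernels with positive, rapidly decaying Fourier coefficients. These results do not classify critical points or local minima.

The closest results on critical points are those of Cohn (1960) and of Georgakopoulos and Kolountzakis (2016). The latter show that equilibria on the circle are equally spaced if the repulsive force strictly decreases with distance. For a smooth kernel the force vanishes at distance zero, so that hypothesis fails. Benedetto and Fickus (2003) exclude spurious local minima for $\varphi(t)=t^2$, which on the circle has a single nonconstant Fourier mode.

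In the mean-field setting, Kachaiev et al. (2026) show that stationary measures of repulsive attention other than the minimizer are singular. Álvarez-López, Geshkovski and Ruiz-Balet (2026) use the concavity of $K$ near zero to bound cluster masses in the presence of a perceptron. Our question concerns finite $n$, where every configuration is atomic.

Our test direction is the velocity of the zeros of a trigonometric polynomial under the backward heat flow. This flow is well known: see Tao (2018), Kabluchko (2022) and, for its links with logarithmic energy, Garza-Vargas, Srivastava and Stier (2026). We use it to decrease bounded, nonconvex energies. The positivity argument in Lemma 8 plays a role similar to the Schur product argument of Criscitiello et al. (2024), which also exploits decreasing coefficients.

## 3 Optimality conditions and a test direction

Let $z_j=e^{i\theta_j}$. Define the power sums and the potential

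$$p_k=\sum_{j=1}^nz_j^k,\qquad U(\theta)=\sum_{j=1}^nK(\theta-\theta_j)=\sum_ka_k\bar p_ke^{ik\theta}.$$

The gradient of $f$ has entries $U'(\theta_j)$. The Hessian is

$$\operatorname{diag}\big(U''(\theta_j)\big)-\big(K''(\theta_j-\theta_l)\big)_{j,l}.$$

If $\theta_j=\theta_l$ with $j\ne l$, then $\mathbf e_j-\mathbf e_l$ is an eigenvector with eigenvalue $U''(\theta_j)$. Thus, a configuration is unsplittable exactly if $U'=0$ at all its points and $U''\ge0$ at its multiple points. In particular, for such a configuration,

$$\text{an arc on which }U''<0\text{ contains at most one point, counted with multiplicity.}\tag{1}$$

For any even $C^2$ kernel $K$ and any configuration, let

$$D_K=-\sum_{j<l}\cot\Big(\frac{\theta_j-\theta_l}2\Big)\big(U'(\theta_j)-U'(\theta_l)\big),$$

where a summand with $\theta_j=\theta_l$ stands for its limit $2U''(\theta_j)$. This is linear in $K$ and continuous in the configuration. For distinct points, it is the rate at which $f$ decreases along $\dot\theta_j=\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}2$.

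**Lemma 5.** *Unsplittable configurations satisfy $D_K\le0$. Moreover, for smooth $K$ and any configuration,*

$$\frac12D_K=\sum_{k\ge1}ka_k\Big((n-k)|p_k|^2+\operatorname{Re}\Big[\bar p_k\sum_{q=1}^{k-1}p_qp_{k-q}\Big]\Big).\tag{2}$$

*Proof.* At a critical point only coincident pairs contribute to $D_K$, which gives the first claim. For the second, use $\cot\frac{\theta_j-\theta_l}2=i\frac{z_j+z_l}{z_j-z_l}$ to get

$$\cot\Big(\frac{\theta_j-\theta_l}2\Big)(z_j^k-z_l^k)=i\Big(z_j^k+z_l^k+2\sum_{q=1}^{k-1}z_j^qz_l^{k-q}\Big).$$

The sum over $j<l$ equals $i\big((n-k)p_k+\sum_qp_qp_{k-q}\big)$. Combine this with $U'(\theta)=2\operatorname{Re}\sum_{k\ge1}ika_k\bar p_ke^{ik\theta}$. ∎

We measure the distance to the regular $n$-gons by

$$\mathcal E=\sum_{k=1}^{k_0}k|p_k|^2,\qquad k_0=\lfloor0.6n\rfloor.$$

**Lemma 6.** *If $\mathcal E=0$, the configuration is a regular $n$-gon.*

*Proof.* By Newton's identities, the elementary symmetric functions $s_k$ of the $z_j$ vanish for $1\le k\le n/2$. Since $|z_j|=1$, we have $s_{n-k}=s_n\bar s_k$. Hence $\prod_j(z-z_j)=z^n\pm s_n$. ∎

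Finally, let $\varphi=\varphi_\beta$. Since $e^{\beta\cos\theta}=e^{\beta e^{i\theta}/2}e^{\beta e^{-i\theta}/2}$, the sequence $(a_k)$ is a convolution of two log-concave sequences, so it is positive and log-concave. The equation $K'=-\beta\sin(\theta)K$ gives $a_{k-1}-a_{k+1}=2ka_k/\beta$. Thus $r=a_{k+1}/a_k$ satisfies $1/r-r\ge2k/\beta$, and

$$\frac{a_{k+1}}{a_k}\le\frac1{1+k/\beta}\qquad\text{for }k\ge1.\tag{3}$$

## 4 Only the polygon is unsplittable: Theorems 1 and 2

Here is the plan for the dense regime. We first show that an unsplittable configuration is nearly uniform at the scale of the interaction. With that information, the low frequencies in (2) contribute at least a multiple of $\mathcal E$. The high frequencies can have the wrong sign, and it is not enough to show that they are small, because $\mathcal E$ can be arbitrarily small too. The main estimate (Lemma 10) bounds them by a much smaller *multiple of $\mathcal E$*. Then $D_K\le0$ forces $\mathcal E=0$.

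We argue along sequences of problems and omit the sequence index. Angles are lifted periodically to $(\theta_j)_{j\in\mathbb Z}$, and $C$ denotes constants that do not depend on the position in the sequence. The first lemma is proved in Appendix A.

**Lemma 7.** *Consider a sequence of unsplittable configurations.*

*(a) Suppose $n\to\infty$ and the kernels converge in $C^2$ to a kernel with $a_k>0$ for all $k\ge1$. Then $p_k/n\to0$ for each $k\ge1$.*

*For the next two items, let $\varphi=\varphi_\beta$ with $\beta\to\infty$, and let $M$ be the largest number of points in a closed arc of length $1/\sqrt\beta$.*

*(b) If the largest gap times $\sqrt\beta$ tends to infinity, the configurations are eventually regular polygons.*

*(c) If $M\to\infty$, then $M^{-1}\sum_{j\in\mathbb Z}\delta_{\sqrt\beta(\theta_j-\tau)}$ converges vaguely to Lebesgue measure for every sequence of angles $\tau$. In particular, $M\sim n/(2\pi\sqrt\beta)$.*

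If $n/\sqrt\beta\to0$, then (b) applies. This proves the existence of $c_0$.

Now suppose that no $C_0$ works in Theorem 1, or that Theorem 2 fails. After passing to a subsequence, we have unsplittable configurations, none of them a regular polygon, in one of three cases:

- **(I)** $\varphi=\varphi_\beta$ and $\beta\to0$, with $n\ge2$ arbitrary.
- **(II)** $n\to\infty$, and either $\varphi=\varphi_\beta$ with $\beta$ converging in $(0,\infty)$, or $\varphi$ is fixed as in Theorem 2.
- **(III)** $\varphi=\varphi_\beta$, $\beta\to\infty$ and $n/\sqrt\beta\to\infty$.

In case (III), $M\ge n/(2\pi\sqrt\beta)\to\infty$, so Lemma 7(c) applies. Set $B=1$ in cases (I) and (II), and $B=\lfloor\sqrt\beta\rfloor$ in case (III). Let

$$\sigma=n/B.$$

Up to a constant, this is the number of points within interaction range.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,0.7]$ and $\chi=0$ on $[0.8,\infty)$. Split $K=K_1+K_2$, where $K_1$ has Fourier coefficients $b_k=\chi(|k|/n)a_k$.

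**Lemma 8 (Low frequencies).** *In all three cases, eventually $D_{K_1}\ge\frac15na_{k_0}\mathcal E$.*

*Proof.* Let $N$ be the largest index with $b_N>0$. Equip $\mathbb C^N$ with the inner product

$$\langle\xi,\xi'\rangle=\sum_{k=1}^N\frac{b_k}k\bar\xi_k\xi'_k,$$

and let $S$ be the shift $(S\xi)_k=\xi_{k-1}$, with $\xi_0=0$. Since $\chi(k/n)/k$ is nonincreasing,

$$\|S^q\|^2\le\sup_{k\ge1}a_{k+q}/a_k.\tag{4}$$

Set $\xi_k=kp_k$ and $P(S)=\sum_{q\ge1}p_qS^q$, which is a finite sum. By symmetry in $q\leftrightarrow k-q$, we have $(P(S)\xi)_k=\frac k2\sum_qp_qp_{k-q}$. As $N<0.8n$, identity (2) gives

$$\tfrac12D_{K_1}\ge0.2n\|\xi\|^2+2\operatorname{Re}\langle\xi,P(S)\xi\rangle.$$

Eventually $a_{k_0}=\min_{1\le k\le k_0}a_k$, so that $\|\xi\|^2\ge a_{k_0}\mathcal E$. It remains to show

$$\operatorname{Re}\langle\xi,P(S)\xi\rangle\ge-o(n)\|\xi\|^2.\tag{5}$$

In case (I), $\|S\|\to0$ by (3) and (4), while $|p_q|\le n$. In case (II), $\|S^q\|\le C2^{-q}$, and $p_q/n\to0$ for each $q$ by Lemma 7(a). Either way, $\|P(S)\|=o(n)$.

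In case (III), $S$ is a contraction. The unitary dilation theorem (Sz.-Nagy and Foiaș, 1970, Ch. I) then gives, for every polynomial $Q$,

$$\|Q(S)\|\le\max_{|z|=1}|Q(z)|,\qquad\operatorname{Re}\langle\xi,Q(S)\xi\rangle\ge\min_{|z|=1}\operatorname{Re}Q(z)\,\|\xi\|^2.\tag{6}$$

With $\Delta(t)=\max(0,1-|t|)$, write $P=\sum_{r\ge0}P_r$, where $P_r(z)=\sum_{q\ge1}\Delta(q/B-r)p_qz^q$. Let $F_B(\theta)=\sum_q\Delta(q/B)e^{iq\theta}$ be the Fejér kernel, and set

$$Z_r(\tau)=\sum_{j=1}^nF_B(\theta_j-\tau)e^{irB(\theta_j-\tau)}.$$

Then $n+2\operatorname{Re}P_0(e^{-i\tau})=Z_0(\tau)$, and $P_r(e^{-i\tau})=Z_r(\tau)$ for $r\ge1$.

On $[-\pi,\pi]$ we have $0\le F_B(\theta)\le CB/(1+B^2\theta^2)$. Lemma 7(c) therefore gives $|Z_r|\le Cn$ for all $r$. For each fixed $r$, it also gives

$$\frac{Z_r(\tau)}n\to\frac1{2\pi}\int_{\mathbb R}\Big(\frac{\sin(t/2)}{t/2}\Big)^2e^{irt}\,dt=\Delta(r)\qquad\text{uniformly in }\tau.$$

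The second inequality in (6) now handles $P_0$. For $r\ge1$, the polynomial $P_r$ is divisible by $z^{(r-1)B}$, so

$$\|P_r(S)\|\le\|S^{(r-1)B}\|\max_\tau|Z_r(\tau)|.$$

By (3) and (4), eventually $\|S^{(r-1)B}\|^2\le(1+B/\beta)^{-(r-2)B}\le2^{-(r-2)}$ for all $r\ge2$. Dominated convergence yields $\sum_{r\ge1}\|P_r(S)\|=o(n)$, which proves (5). ∎

For the high frequencies we use the coordinate $x=n\theta/2\pi$, in which the mean gap is $1$. Say that an even kernel $K_2$ has *size at most $\Gamma$* if there is an even smooth function $G$ on $\mathbb R$ with

$$K_2(2\pi x/n)=\sum_{l\in\mathbb Z}G(x+ln),\qquad|G^{(r)}(x)|\le\frac{\Gamma}{(1+|x|)^8}\quad\text{for }r=0,1,2.\tag{7}$$

**Lemma 9 (Tail of the kernel).** *In all three cases, $K_2$ has size at most $\Gamma$, where $\Gamma e^{A\sigma}=o(na_{k_0})$ for every constant $A$.*

**Lemma 10 (High frequencies).** *There are absolute constants $\delta,A>0$ with the following property. Take any configuration of $n\ge2$ points and any $\sigma\ge1$. Let $x_j=n\theta_j/2\pi$ and $\mu=\sum_{j\in\mathbb Z}\delta_{x_j}$. Assume*

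$$\big|\mu(I)-|I|\big|\le\delta|I|+\sigma\qquad\text{for all bounded intervals }I.\tag{8}$$

*Then every kernel $K_2$ of size at most $\Gamma$ satisfies $|D_{K_2}|\le\Gamma e^{A\sigma}\mathcal E$.*

The proofs are in Appendices B and C.

*Proof of Theorems 1 and 2.* We must rule out cases (I)–(III). In the first two, $\sigma=n$ and (8) holds by periodicity. In the third, Lemma 7(c) gives $\mu(I)=(1+o(1))|I|$ uniformly over intervals of length $\sigma/2$. Subdividing a general interval shows that (8) holds eventually. Lemmas 5, 8, 9 and 10 now give

$$0\ge D_K=D_{K_1}+D_{K_2}\ge\Big(\frac15-o(1)\Big)na_{k_0}\mathcal E.$$

So $\mathcal E=0$ eventually, and the configurations are regular polygons by Lemma 6. This is a contradiction. ∎

## 5 An exact certificate for the regularized logarithm: Theorem 3

For this kernel, criticality turns the cubic term in (2) into a sum of squares. This is in the spirit of the three-body identities of Sutherland (1971). What is left is a pair energy, which we minimize by the method of Cohn and Kumar (2007).

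*Proof of Theorem 3.* Define $y>0$ by $\cosh y=1+\varepsilon$. Then $a_k=e^{-ky}/k$ for $k\ge1$. With $w_j=\sum_{k\ge1}e^{-ky}p_k\bar z_j^k$, identity (2) reads

$$\tfrac12D_K=\sum_{k\ge1}(n-k)e^{-ky}|p_k|^2+\operatorname{Re}\sum_{j=1}^nw_j^2.$$

We have $U'(\theta_j)=2\operatorname{Im}w_j$, so the $w_j$ are real at a critical point. At the regular $n$-gon, they all equal $w_*=n/(e^{ny}-1)$.

Use $w_j^2\ge2w_*w_j-w_*^2$, together with $\sum_jw_j=\sum_{k\ge1}e^{-ky}|p_k|^2$ and $n+2w_*=n\coth(ny/2)$. At every critical point, we obtain

$$D_K\ge\sum_{j,l}L(\theta_j-\theta_l)-L_*,\qquad L(\theta)=\sum_{k\in\mathbb Z}\Big(n\coth\frac{ny}2-|k|\Big)e^{-|k|y}e^{ik\theta},\tag{9}$$

where $L_*$ depends only on $n$ and $y$. At the $n$-gon, (9) is an equality and $D_K=0$. Hence $L_*$ is the value of $\sum_{j,l}L(\theta_j-\theta_l)$ there. By Lemma 5, it suffices to show that regular $n$-gons are the only minimizers of this sum.

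The Fourier series of the Poisson kernel gives

$$\sinh^2\Big(\frac{ny}2\Big)L(\theta)=\frac\partial{\partial y}\left[\sinh^2\Big(\frac{ny}2\Big)\frac{\sinh y}{\cosh y-\cos\theta}\right].\tag{10}$$

Let

$$\Phi(\theta)=\frac{\sin^2(n\theta/2)}{\sin^2(\theta/2)}=n+2\sum_{q=1}^{n-1}(n-q)\cos q\theta,$$

so that $\sinh^2(ny/2)=\sinh^2(y/2)\Phi(iy)$. Multiplying out verifies the identity

$$\sinh y\,\frac{\cosh qy-\cos q\theta}{\cosh y-\cos\theta}=\sum_{|k|<q}\sinh\big((q-|k|)y\big)e^{ik\theta}.$$

Writing $\Phi(iy)=\Phi(\theta)+(\Phi(iy)-\Phi(\theta))$, we find that the bracket in (10) equals

$$\Phi(\theta)\,\frac{\sinh y}2\,\frac{\cosh y-1}{\cosh y-\cos\theta}+2\sinh^2\Big(\frac y2\Big)\sum_{q=1}^{n-1}(n-q)\sum_{|k|<q}\sinh\big((q-|k|)y\big)e^{ik\theta}.$$

The factor multiplying $\Phi(\theta)$ has positive derivative in $y$. Each Fourier coefficient of the second term is nondecreasing in $y$. Therefore $L=\Phi R+H$, where $R>0$ and $H$ is a trigonometric polynomial of degree less than $n$ with coefficients $h_k\ge0$. It follows that

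$$\sum_{j,l}L(\theta_j-\theta_l)=\text{const}+\sum_{j\ne l}(\Phi R)(\theta_j-\theta_l)+2\sum_{k=1}^{n-1}h_k|p_k|^2.$$

Both sums on the right are nonnegative and vanish at the regular $n$-gon. The first vanishes only if all the differences $\theta_j-\theta_l$ with $j\ne l$ are nonzero multiples of $2\pi/n$ modulo $2\pi$. That happens only at a regular $n$-gon. ∎

## 6 Critical configurations with small signature: Theorem 4

Two heavy clusters create a narrow well between them. We place three single points in that well, and tune the weight of the clusters so that the three are in equilibrium. The symmetric arrangement of the triple turns out to be a saddle, so each well lowers the signature.

*Proof of Theorem 4.* Write $m=4J$, and set $\alpha=\pi/J$, $\kappa=\beta\sin\alpha$ and $q=3/\sinh1$. Put

$$N=\Big\lceil\frac{q\beta}{2\kappa^2}e^{\beta(1-\cos\alpha)}\Big\rceil$$

points at each angle $(2l+1)\alpha$, for $l=1,\ldots,J$. Put three single points at the angles $2l\alpha+t^{(l)}_a/\kappa$, for $a=1,2,3$. Thus $n=J(N+3)$.

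View $f$ as a function of the $3J$ variables $t_a^{(l)}$, and let $\beta\to\infty$. Locally uniformly in $t$, and together with two derivatives,

$$\kappa^2e^{-\beta}N\big(K(\alpha-t/\kappa)+K(\alpha+t/\kappa)\big)\to q\cosh t,\qquad\kappa^2e^{-\beta}\big(K(t/\kappa)-K(0)\big)\to-\frac{t^2}2.$$

All other interactions involving a single point are exponentially small on this scale. Hence $\kappa^2e^{-\beta}(f-\text{const})$ converges locally in $C^2$ to $\sum_lE(t^{(l)})$, where

$$E(t_1,t_2,t_3)=q\sum_a\cosh t_a-\frac12\sum_{a<b}(t_a-t_b)^2.$$

Take $t^{(l)}=(-t,0,t)$ for all $l$. The configuration has dihedral symmetry. The heavy clusters and the middle points lie on mirror axes, so the forces on them vanish. The outer points form a single orbit, so criticality reduces to one equation in $t$. Its limit is $q\sinh t-3t=0$, which has a simple root at $t=1$. For large $\beta$, we obtain a critical configuration with $4J$ clusters, and $t\to1$.

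The Hessian form of $E$ at $(-1,0,1)$, evaluated on $(1,-3,1)$, is

$$q(2\cosh1+9)-32<\frac{3\,(2\cdot1.55+9)}{1.17}-32<0.$$

So, for large $\beta$, the Hessian of $f$ is negative definite on a $J$-dimensional space of motions of the single points.

At a heavy cluster, $U''=-Ne^\beta(1+o(1))<0$. Splitting the heavy clusters thus provides $J(N-1)$ independent eigenvectors with negative eigenvalues. These are orthogonal to the motions of the single points. Altogether there are at least $JN$ negative eigenvalues, and rotation gives a zero eigenvalue. The signature is at most $n-JN-1=3J-1$. ∎

## 7 Conclusions and perspectives

These results leave several questions open.

- (**The remaining range**) Does Theorem 1 hold for $c_0\sqrt\beta<n<C_0\sqrt\beta$? There, a typical point has a bounded number of neighbors within interaction range, and our argument has no small parameter. Theorem 3 shows that nothing goes wrong at any density for the regularized logarithm.
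- (**A monotone flow**) Is $D_K>0$ at every configuration other than the $n$-gon, for every $\varphi$ with positive Taylor coefficients? This would close the remaining range and give a dynamical proof of universal optimality on the circle.
- (**Signatures**) For $\varphi_\beta$, is the signature at least $cm-1$ for some absolute $c>0$? By Theorem 4, such a constant is at most $3/4$.

## A Structure at the interaction scale: Lemma 7

**Part (a).** Let $\tilde\mu$ be a subsequential limit of the empirical measures, and let $\tilde U$ be the corresponding $C^2$ limit of $U/n$. Every neighborhood of a point of $\operatorname{supp}\tilde\mu$ eventually contains at least two points. By (1), $\tilde U''\ge0$ on $\operatorname{supp}\tilde\mu$. With $a_k$ the coefficients of the limiting kernel,

$$0\le\int\tilde U''\,d\tilde\mu=-\sum_kk^2a_k\Big|\int e^{ik\theta}d\tilde\mu\Big|^2.$$

So $\tilde\mu$ is uniform.

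**Setup for (b) and (c).** Let $t_j=\sqrt\beta(\theta_j-\tau)$ and $\nu=M^{-1}\sum_{j\in\mathbb Z}\delta_{t_j}$. Unit intervals have $\nu$-mass at most $1$, so vague limits $\tilde\nu$ exist along subsequences, for any choice of centers $\tau$.

On $|t|\le\pi\sqrt\beta$, the rescaled kernel $\gamma_\beta(t)=e^{\beta(\cos(t/\sqrt\beta)-1)}$ and its first three derivatives are bounded by $Ce^{-t^2/6}$. They converge locally uniformly to $\gamma(t)=e^{-t^2/2}$ and its derivatives. Hence the potentials, suitably normalized, converge locally in $C^2$ to $\tilde W=\gamma*\tilde\nu$.

Let $g_\beta=-\gamma_\beta'$ on $[0,\pi\sqrt\beta]$ and $g_\beta=0$ beyond. Away from the points $t_j$, define the *pressure*

$$\Pi(t)=M^{-2}\sum_{t_j<t<t_l}g_\beta(t_l-t_j).$$

Its jump across a cluster is proportional to the force on that cluster. By criticality, $\Pi$ is constant. These constants are bounded and do not depend on $\tau$, so along a subsequence they converge to some $\Pi_\infty$. Every limit $\tilde\nu$ along that subsequence, whatever the centers, satisfies

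$$\iint_{s<t<s'}(s'-s)\gamma(s'-s)\,d\tilde\nu(s)\,d\tilde\nu(s')=\Pi_\infty\tag{11}$$

for all but countably many $t$. Let $\nu_*$ be a limit for centers chosen so that $\nu([0,1])=1$. Then $\nu_*([0,1])\ge1$, and open unit intervals have $\nu_*$-mass at most $1$.

**Part (b).** Centering in the middle of the largest gap gives $\tilde\nu=0$, so $\Pi_\infty=0$. By (11), $\nu_*$ is a unit mass at a single point, where $\tilde W''=-1$. By (1), a fixed neighborhood of that point eventually contains at most one $t_j$. Its $\nu$-mass tends to $1$, so $M=1$ eventually. Thus all gaps exceed $1/\sqrt\beta$.

Since $\theta^2\cos\theta\le\sin^2\theta$ on $[0,\pi/2]$, the function

$$K''(\theta)=(\beta\sin^2\theta-\cos\theta)e^{\beta\cos\theta}$$

is positive on $(1/\sqrt\beta,\,2\pi-1/\sqrt\beta)$. The cyclically ordered configurations with all gaps above $1/\sqrt\beta$ form a convex set. On it, $f$ is strictly convex modulo rotation. This set contains our configuration, hence also the regular $n$-gon. Both are critical, so they agree up to rotation.

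**Part (c).** Since $M\to\infty$, property (1) gives $\tilde W''\ge0$ on $\operatorname{supp}\tilde\nu$ for every limit $\tilde\nu$. We now localize the argument of part (a).

Let $\gamma_1(t)=e^{-t^2}$ and $\omega_R(t)=(1+t^2/R^2)^{-1}$, with $R\ge1$. We use three facts:

- $\int\gamma_1'(t-s)\gamma_1'(t-s')\,dt=-\sqrt{\pi/2}\,\gamma''(s-s')$;
- this integrand is symmetric about $\bar s=(s+s')/2$;
- $|\omega_R(\bar s+h)+\omega_R(\bar s-h)-2\omega_R(\bar s)|\le CR^{-2}(1+h^4)\omega_R(\bar s)$.

Expand both terms below as double integrals against $\tilde\nu\otimes\tilde\nu$, symmetrize, and replace the weight by $\omega_R(\bar s)$. The main terms cancel, leaving

$$\int\omega_R\,(\gamma_1'*\tilde\nu)^2\,dt+\sqrt{\frac\pi2}\int\omega_R\tilde W''\,d\tilde\nu\le\frac C{R^2}\iint\omega_R(\bar s)e^{-(s-s')^2/4}\,d\tilde\nu\,d\tilde\nu\le\frac CR.$$

The second term on the left is nonnegative. Letting $R\to\infty$ shows that $\gamma_1*\tilde\nu$ is constant. The Fourier transform of $\gamma_1$ has no zeros, so $\tilde\nu$ is a multiple of Lebesgue measure.

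For $\nu_*$, that multiple is $1$. By (11), it is the same for every limit. This proves convergence for every sequence of centers, so $\nu([t,t+1])\to1$ uniformly in $t$. Averaging over $t$ gives $n/(2\pi\sqrt\beta M)\to1$. ∎

## B The tail of the kernel: Lemma 9

We use the Fourier transform $\hat g(s)=\int g(x)e^{-2\pi isx}dx$.

**Cases (I) and (II).** Here $\sigma=n$ and $r_*=\sup_{k\ge k_0}a_{k+1}/a_k\to0$. Take $G(x)=K_2(2\pi x/n)\zeta(x/n)$, where $\zeta$ is an even smooth bump function whose integer translates sum to $1$. Then (7) holds with

$$\Gamma=Cn^8\sum_{k>0.7n}(k/n)^2a_k\le Cn^8a_{k_0}r_*^{n/10}.$$

This gives the claim.

**Case (III).** We shift the kernel into the complex plane. Define $y$ by $e^y=a_{k_0}/a_{k_0+1}$. By (3),

$$\frac{ny}\sigma=By\ge B\log\Big(1+\frac{k_0}\beta\Big)\ge\log\Big(1+\frac{Bk_0}\beta\Big)\to\infty.\tag{12}$$

Let $b=\beta\cosh y$. The numbers $\beta a_ke^{ky-b}$, $k\in\mathbb Z$, form the law of the difference of two independent Poisson variables with means $\beta e^{\pm y}/2$. This law has variance $b$. By log-concavity and the choice of $y$, it is maximal at $k_0$. Chebyshev's inequality therefore gives

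$$\frac{e^b}{\beta\sqrt b}\le Ca_{k_0}e^{k_0y}.$$

Let $H(x)=K(2\pi x/n-iy)$ for $|x|\le n/2$, and $H=0$ elsewhere. Then $\hat H$ is real and $\hat H(k/n)=na_ke^{ky}$. Since $|K(\theta-iy)|=e^{b\cos\theta}/\beta$ and $n/\sqrt b\le\sigma$,

$$\int|H(x)|(1+|x|)^8dx\le C\sigma^8\frac{ne^b}{\beta\sqrt b}\le C\sigma^8na_{k_0}e^{0.6ny}.$$

Define a Schwartz function $\kappa$ by $\hat\kappa(s)=(1-\chi(s))e^{-nys}$ for $s>0$ and $\hat\kappa(s)=0$ otherwise. Its transform is supported in $[0.7,\infty)$, so

$$|\kappa^{(r)}(x)|\le Ce^{-0.65ny}(1+|x|)^{-8}\qquad\text{for }r\le2.$$

The function $G=2\operatorname{Re}(\kappa*H)$ is even, and its periodization has Fourier coefficients $(1-\chi(|k|/n))a_k$. Hence (7) holds with $\Gamma=C\sigma^8na_{k_0}e^{-0.05ny}$. The claim follows from (12). ∎

## C High frequencies are controlled by low frequencies: Lemma 10

In this appendix, $X\lesssim Y$ means $|X|\le e^{A\sigma}Y$ for some absolute constant $A$. Label the points so that $x_j\le x_{j+1}$ and $x_{j+n}=x_j+n$.

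Fix a Schwartz function $\eta$ whose transform is even, takes values in $[0,1]$, equals $1$ on $[-0.55,0.55]$ and vanishes outside $(-0.6,0.6)$. Set $\delta=1/(200\|\eta\|_{L^1})$. By (8), unit intervals contain $O(\sigma)$ points, and

$$1+|j-l|\lesssim1+|x_j-x_l|\lesssim1+|j-l|.\tag{13}$$

Define the smoothed density and its local roughness:

$$u(x)=(\eta*\mu)(x)=\frac1n\sum_k\hat\eta(k/n)\bar p_ke^{2\pi ikx/n},\qquad\rho(x)=\int\frac{|u'(t)|}{(1+|x-t|)^2}\,dt.$$

Since $u'$ is band-limited, it equals its convolution with a fixed Schwartz function. It follows that

$$\rho(t)+|u(t)-u(x)|+|u'(t)|+|u''(t)|\le C(1+|t-x|)^2\rho(x).\tag{14}$$

For an $n$-periodic function $w$ with Fourier coefficients $w_k$, let

$$\|w\|^2=\sum_k|k||w_k|^2=\frac1{4\pi^2}\int_0^n\!\!\int_{\mathbb R}\frac{|w(x)-w(t)|^2}{(x-t)^2}\,dt\,dx.\tag{15}$$

Parseval's identity, Young's inequality and (14) give

$$\int_0^n(u'^2+\rho^2)\,dx+\sum_{j=1}^n\rho(x_j)^2\lesssim\|u\|^2\le\frac{2\mathcal E}{n^2}.\tag{16}$$

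### C.1 A local version of Lemma 6

Where $u$ is nearly constant, the points are nearly equally spaced, with an error that is linear in $\rho$.

**Lemma 11.** *There is $\rho_0\in(0,1]$ with $1\lesssim\rho_0$ such that, if $\rho(x_j)\le\rho_0$, then $u(x_j)\in[0.98,1.02]$ and each of the two gaps $d$ adjacent to $x_j$ satisfies*

$$d\ge\tfrac12\qquad\text{and}\qquad d-1/u(x_j)\lesssim\rho(x_j).$$

*Proof.* By (8) and the choice of $\delta$, the mean of $u$ over any interval of length $\sigma/\delta$ is within $0.01$ of $1$. By (14), $u(x_j)\in[0.98,1.02]$ if $\rho_0$ is small enough.

*Step 1: a real function vanishing at the points.* With $z=e^{2\pi ix/n}$, let

$$Q=\prod_{l=1}^n(1-z\bar z_l),\qquad L=-\sum_{k\ge1}\hat\eta(k/n)\frac{\bar p_k}kz^k.$$

Near $z=0$ we have $\log Q=-\sum_{k\ge1}\bar p_kz^k/k$. Hence $Qe^{-L}=1+h$, where $h$ is entire in $z$ and contains only powers $k>0.55n$. Also, $e^{-i(\pi x+\alpha)}Q$ is real for some real constant $\alpha$. Put $\psi=\pi x+\alpha-\operatorname{Im}L$. Then $\psi'=\pi u$, and

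$$R=e^{-i\psi}(1+h)$$

is a real function of $x$. Its zeros, with multiplicity, are exactly the $x_l$.

Let $\lambda=\log|\cdot|-\eta*\log|\cdot|$, so that $\hat\lambda(s)=-(1-\hat\eta(s))/(2|s|)$. The function $\lambda$ is even and differs from $\log|\cdot|$ by a smooth function. It decays rapidly at infinity, together with all its derivatives. Comparing Fourier series shows that

$$\log|R(x)|=\log|Q|-\operatorname{Re}L=\sum_{l\in\mathbb Z}\lambda(x-x_l).\tag{17}$$

Near any $x$, the function $R$ is thus a product of two factors, up to sign. One is the product of the $O(\sigma)$ linear terms $t-x_l$ with $|x_l-x|\le1$. The other is the exponential of a function whose derivatives of order $0$ to $3$ at $x$ are $O(\sigma)$. Therefore $R^{(r)}\lesssim1$ on $\mathbb R$ for $r\le3$.

*Step 2: $R$ is close to a cosine.* Let $\psi_0$ be the affine Taylor approximation of $\psi$ at $x_j$. Write

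$$R-2\cos\psi_0=\omega+\Xi,\qquad\omega=e^{-i\psi_0}h-e^{i\psi_0},\qquad\Xi=\big(1-e^{i(\psi-\psi_0)}\big)R.$$

By (14), Step 1 and $\rho(x_j)\le1$,

$$\Xi^{(r)}(t)\lesssim(1+|t-x_j|)^6\rho(x_j)\qquad\text{for }r\le3.$$

The function $e^{i\psi_0}$ has frequency $u(x_j)/2\in[0.49,0.51]$. So all frequencies of $\omega$ are at least $0.04$, and $\omega$ is determined by its imaginary part. Since $R-2\cos\psi_0$ is real, that imaginary part is $-\operatorname{Im}\Xi$.

Explicitly, fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[0.04,\infty)$. Define $\kappa$ by $\hat\kappa(s)=\vartheta(s)/(1+4\pi^2s^2)$. This transform and all its derivatives are integrable, so $\kappa$ is bounded and decays faster than any power. Checking each frequency gives

$$\omega=-2i\,\kappa*(\operatorname{Im}\Xi-\operatorname{Im}\Xi'').$$

Consequently, $R-2\cos\psi_0$ and its derivative are $\lesssim\rho(x_j)$ on $[x_j-3,x_j+3]$.

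For small enough $\rho_0$, the zeros of $R$ in $[x_j-2,x_j+2]$ are therefore simple. They correspond to consecutive zeros of $\cos\psi_0$, with errors $\lesssim\rho(x_j)$. The zeros of $\cos\psi_0$ have spacing $1/u(x_j)$, which proves the lemma. ∎

Call $j$ *good* if $\rho(x_j)\le\rho_0$, and *bad* otherwise. Let $s(x)$ be the reciprocal of the projection of $u(x)$ onto $[0.98,1.02]$. Then

$$x_{j+1}-x_j-s(x_j)\lesssim\rho(x_j)\qquad\text{for every }j.$$

For good $j$ this is Lemma 11. For bad $j$ it follows from (13), because $1\lesssim\rho(x_j)$. Summing over gaps and using (13) and (14), we get

$$x_l-x_j-(l-j)s(x)\lesssim(1+l-j)^3\rho(x)\qquad\text{whenever }j\le l\text{ and }x_j\le x\le x_l.\tag{18}$$

### C.2 Proof of Lemma 10

Let $W=G*\mu$ be the potential of $K_2$ in the coordinate $x$, and let $V=(\operatorname{Re}L)'$. The nonconstant Fourier coefficients of $V$ have $\pi$ times the modulus of those of $u$.

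For distinct points, differentiate (17), remove the pole at $x_j$ and let $x\to x_j$. This gives

$$\frac\pi n\sum_{1\le l\le n,\ l\ne j}\cot\frac{\pi(x_j-x_l)}n=V(x_j)+\sum_{l\in\mathbb Z,\ l\ne j}\lambda'(x_j-x_l).$$

Hence $D_{K_2}=-\frac{n^2}{2\pi^2}(E_1+E_2)$, where

$$E_1=\sum_{j=1}^nV(x_j)W'(x_j),\qquad E_2=\frac12\sum_{j=1}^n\sum_{l\in\mathbb Z,\ l\ne j}\lambda'(x_j-x_l)\big(W'(x_j)-W'(x_l)\big).$$

This identity extends to coincident points by continuity. By (16), it suffices to show $E_1\lesssim\Gamma\|u\|^2$ and $E_2\lesssim\Gamma\|u\|^2$.

*The long-range part.* The periodic step function

$$\Pi(x)=\sum_{x_j<x<x_l}G'(x_l-x_j)$$

has distributional derivative $-W'\mu$. So $E_1=\int_0^nV'\Pi\,dx$. For equally spaced points with gap $s$, the function $\Pi$ would equal $\Pi_*(s)=\sum_{k\ge1}kG'(ks)$.

Exactly $k$ pairs in $\Pi(x)$ have $l-j=k$. By (7), (13) and (18),

$$\Pi(x)-\Pi_*(s(x))\lesssim\Gamma\rho(x)\sum_{k\ge1}k\cdot k^3\cdot k^{-8}\lesssim\Gamma\rho(x).$$

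By Cauchy–Schwarz and (16), this difference contributes $\lesssim\Gamma\|u\|^2$ to $E_1$.

Moreover, $\Pi_*(s(x))$ is a $C\Gamma$-Lipschitz function of $u(x)$. The integral formula in (15) gives $\|\Pi_*\circ s\|\le C\Gamma\|u\|$. By Parseval's identity,

$$\Big|\int_0^nV'\,(\Pi_*\circ s)\,dx\Big|\le2\pi\|V\|\,\|\Pi_*\circ s\|\le C\Gamma\|u\|^2.$$

Thus $E_1\lesssim\Gamma\|u\|^2$.

*The short-range part.* We have $W',W''\lesssim\Gamma$ and $|t\lambda'(t)|\le C(1+|t|)^{-2}$. So the pairs in which both indices are bad contribute $\lesssim\Gamma$ for each bad $j$.

By periodicity and oddness of $\lambda'$, the remaining pairs contribute

$$\sum_{j\text{ good}}W'(x_j)\sum_{l\ne j}\lambda'(x_j-x_l)+\sum_{j\text{ bad}}W'(x_j)\sum_{l\text{ good}}\lambda'(x_j-x_l),$$

where $1\le j\le n$ and $l\in\mathbb Z$. All distances here are at least $1/2$, by Lemma 11. Each bad $j$ again contributes $\lesssim\Gamma$, and $\Gamma\lesssim\Gamma\rho(x_j)^2$ for such $j$.

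For good $j$, pair the indices $j-k$ and $j+k$. By (18),

$$(x_j-x_{j-k})-(x_{j+k}-x_j)\lesssim k^3\rho(x_j).$$

The functions $G'$ and $\lambda'$ are odd, and their derivatives decay at least like $|t|^{-8}$. With (13), we obtain

$$W'(x_j)\lesssim\Gamma\rho(x_j),\qquad\sum_{l\ne j}\lambda'(x_j-x_l)\lesssim\rho(x_j).$$

Altogether $E_2\lesssim\Gamma\sum_{j=1}^n\rho(x_j)^2\lesssim\Gamma\|u\|^2$, by (16). This completes the proof of Lemma 10. ∎
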